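# A short proof of existence and uniqueness for the projected Bellman equation under the SNRDD condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Lim and Lee (2025) on the projected Bellman equation (PBE) under the strictly negatively row dominating diagonal (SNRDD) condition. The proof rests on one inequality for the largest coordinate of a vector. With one application of Brouwer's theorem, this inequality gives existence for continuous, Lipschitz and greedy policies. Integrated along a segment, it gives uniqueness. One clause of the printed theorem, uniqueness for every Lipschitz target policy, is false, as a one-state example shows. We prove all the other assertions, including uniqueness for the greedy policy, together with a corrected form of that clause.

## 1 Introduction

Reinforcement learning in large state spaces depends on function approximation. With linear features, both Q-learning (Watkins and Dayan, 1992) and approximate value iteration search for a solution of the projected Bellman equation (PBE). Unlike the Bellman equation, PBE can have no solution or several (De Farias and Van Roy, 2000).

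Lim and Lee (2025, Theorem 3.2) addressed this problem with the strictly negatively row dominating diagonal (SNRDD) condition. Their theorem asserts existence for continuous policies. It also asserts existence and uniqueness for a fixed behavior policy and a Lipschitz target policy, a class in which they include the greedy policy.

The two parts have separate proofs. The first chooses a step-size, constructs an invariant ball, and applies Brouwer's theorem. The second quotes a result of non-Euclidean monotone operator theory, which rests on nonsmooth analysis and the contraction of flows. Our purpose is to replace both by one direct argument. The contributions are as follows:

1. A short proof of existence and uniqueness:
   - Existence for all three classes of policies comes from one lemma, with no step-size or contraction map.
   - Uniqueness comes from the monotonicity of one scalar function on a segment. For the greedy policy, this function is piecewise affine with negative slopes.
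2. A correction of the statement. Uniqueness fails for a softmax target policy that meets all the printed hypotheses. It holds for Lipschitz policies once SNRDD is imposed on the Jacobian.

**Related Works:** The closest work is Lim and Lee (2025), together with the results of Davydov et al. (2021, 2024) on which its second part depends. Section 3.2 compares the proofs. De Farias and Van Roy (2000) applied Brouwer's theorem to the on-policy equation, and Meyn (2024) obtained existence for tamed Gibbs policies.

More recently, Lee and Lim (2026) proved existence and uniqueness for the greedy policy by expressing a difference of maxima through a stochastic policy and constructing a Lyapunov norm. They assume a joint spectral radius bound over *all* deterministic policies. The SNRDD hypothesis concerns only policies that are greedy for some parameter, and it does not imply that bound (Example D.2).

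Our ingredients are classical, and the contribution lies in seeing that they suffice. Examining the largest coordinate is the usual way to use diagonal dominance (Varah, 1975), and Lim and Lee also do so in their analysis of Q-learning. Normalizing a nonvanishing vector field is a textbook use of Brouwer's theorem (Evans, 2010, Section 9.1), and the resulting lemma is a relative of the Poincaré–Miranda theorem (Miranda, 1940). Injectivity from the sign of one coordinate is the idea behind P-functions (Moré and Rheinboldt, 1973); see also Fujisawa and Kuh (1972) for piecewise linear maps. Moving a segment into general position is familiar from nonsmooth mean value theorems (Clarke, 1983, Section 2.6).

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\gamma\in(0,1)$ be the discount factor. We write $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ for the transition matrix and $R\in\mathbb R^{|\mathcal S||\mathcal A|}$ for the vector of expected rewards. A policy $\pi$ defines a matrix $\Pi_\pi$ by
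$$[\Pi_\pi q]_s=\sum_{a}\pi(a\mid s)\,q(s,a).$$
Thus $P\Pi_\pi$ is the transition matrix of the state-action chain under $\pi$.

### 2.2 Linear function approximation

Let $\Phi$ be the matrix with rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^p$. The behavior policy $\beta_\theta$ and the target policy $\pi_\theta$ may depend on $\theta\in\mathbb R^p$. The following standing assumption is implied by Assumption 2.1 of Lim and Lee (2025).

**Assumption 2.1.** For every $\theta$, the chain $P\Pi_{\beta_\theta}$ has exactly one stationary distribution $\mu_\theta$.

With $D_\theta=\operatorname{diag}(\mu_\theta)$, PBE is the equation
$$F(\theta):=b_\theta+T_\theta\,\theta=0, \tag{1}$$
where
$$b_\theta:=\Phi^\top D_\theta R,\qquad T_\theta:=\gamma\Phi^\top D_\theta P\Pi_{\pi_\theta}\Phi-\Phi^\top D_\theta\Phi. \tag{2}$$

A policy is *continuous* or *Lipschitz* if each of its action probabilities has that property as a function of $\theta$. It is *greedy* if $\pi_\theta(\cdot\mid s)$ is supported on $\arg\max_a\phi(s,a)^\top\theta$ for every $s$. Ties may be broken in any way.

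## 3 Projected Bellman equation

In this section, we state the theorem (Section 3.1) and compare its proof with the earlier one (Section 3.2).

### 3.1 Existence and uniqueness of a solution to (1) under SNRDD

**Definition 3.1.** A matrix $A\in\mathbb R^{p\times p}$ is SNRDD if
$$S_i(A):=A_{ii}+\sum_{j\ne i}|A_{ij}|<0\qquad\text{for every } i.$$

The absolute values are missing from the printed definition in Lim and Lee (2025), but are present in their proofs. For matrices $M_\theta$ and a set $\mathcal D\subseteq\mathbb R^p$, we say that *condition (3) holds with* $(\mathcal D,M_\theta)$ if there is a $c>0$ such that
$$S_i(M_\theta)\le -c\qquad\text{for all }\theta\in\mathcal D\text{ and all } i. \tag{3}$$
Let $\mathcal D_F$ be the set of points where $F$ is differentiable, and let $\nabla F$ be its Jacobian.

**Theorem 3.2.**

1. Let $\beta_\theta$ and $\pi_\theta$ be continuous. If (3) holds with $(\mathbb R^p,T_\theta)$, then (1) has a solution.
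2. Let the behavior policy be fixed, and let $\pi_\theta$ be Lipschitz or greedy. If (3) holds with $(\mathcal D_F,T_\theta)$, then (1) has a solution. In the greedy case, the solution is unique.
3. Let the behavior policy be fixed, and let $\pi_\theta$ be Lipschitz. If (3) holds with $(\mathcal D_F,\nabla F(\theta))$, then (1) has exactly one solution.

The proof is in Appendix C and uses the three lemmas of Appendix B. The idea is that an SNRDD matrix reverses the sign of the largest coordinate of any nonzero vector. Applied to a large $\theta$, this prevents $F(\theta)$ from being a positive multiple of $\theta$, which forces a zero. Applied to the difference of two points, it makes one coordinate of $F$ strictly monotone between them.

**Remark 3.3.** Items 1 and 2 contain every assertion of Lim and Lee (2025, Theorem 3.2) except uniqueness for an arbitrary Lipschitz policy, which Section 4 refutes. The result they quote for uniqueness requires a condition on $\nabla F$, and item 3 is the statement that it yields. We name the greedy policy separately because it is in general discontinuous in $\theta$.

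**Remark 3.4.** The proof is unchanged if $\mu_\theta$ is replaced by a fixed sampling distribution, or if $T_\theta$ is replaced by $T_\theta-\eta I$ as in the regularized PBE. For the greedy policy, inequality (5) below is also the one-sided Lipschitz bound that Lim and Lee (2025, Lemma 4.3) use to prove convergence of Q-learning.

### 3.2 Discussion on the proof

The table lists what each proof needs. The middle column includes the steps behind Lemma 24 of Davydov et al. (2024), which Lim and Lee quote, and Theorem 16 of Davydov et al. (2021), which connects that lemma to the Jacobian.

| Assertion | Earlier proof | Present proof |
|---|---|---|
| Existence, continuous policies | Step-size $\alpha$, bound on $I+\alpha T_\theta$, invariant ball, Brouwer's theorem | One sign check and Brouwer's theorem (Lemma B.2) |
| Existence, fixed behavior policy | Contracting flow, a Minty–Browder theorem, resolvent estimate, Banach's theorem | The same lemma |
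| Uniqueness | Clarke's generalized Jacobian and its mean value theorem, weak pairings, Lumer's equality | A decreasing scalar function (Lemma B.3) |

For globally Lipschitz $F$, the earlier route can be shortened by replacing the resolvent with $\theta\mapsto\theta+\alpha F(\theta)$ (Davydov et al., 2024, Lemma 19). That version still needs a step-size, a nonsmooth mean value inequality and Banach's theorem, in addition to the separate proof of item 1.

Beyond elementary integration, we use two standard results. The earlier proof uses both as well.

- **Brouwer's theorem** (Brouwer, 1911). Every continuous map from $[-r,r]^p$ to itself has a fixed point. Any proof of item 1 must use or reprove this, since item 1 implies it (Example D.3).
- **Rademacher's theorem** (Evans, 2010, Section 5.8). Every locally Lipschitz map $\mathbb R^p\to\mathbb R^p$ is differentiable outside a Lebesgue null set. We need this only for Lipschitz policies, where the hypothesis is imposed on $\mathcal D_F$ alone.

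## 4 Pathological behavior using a softmax target policy

In this section, we explain why the printed uniqueness clause must be corrected. For a fixed behavior policy and a smooth target policy,
$$\nabla F(\theta)v=T_\theta v+(\partial_vT_\theta)\,\theta .$$
The SNRDD condition on $T_\theta$ does not control the last term. For the greedy policy this term vanishes away from ties, but for a softmax policy it can reverse the slope of $F$. Example D.1 has one state, two actions and one feature. It satisfies (3) with $(\mathbb R,T_\theta)$, yet both $\theta=1$ and $\theta=2$ solve PBE.

The underlying phenomenon is known: Asadi and Littman (2017) exhibited multiple fixed points of value iteration with the Boltzmann softmax operator. Our example is an instance that can be checked in exact arithmetic.

## 5 Conclusion

In this paper, we derived existence and uniqueness for PBE from one inequality for the largest coordinate of a vector. Existence holds under the hypotheses of Lim and Lee (2025) for all the policies in their theorem, and uniqueness holds under those hypotheses for the greedy policy. For a general Lipschitz policy those hypotheses do not give uniqueness, whereas SNRDD of the Jacobian does.

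## A Notations and organization

**Notations:** $\|x\|$: the maximum norm $\max_j|x_j|$; *largest coordinate of $x$*: any index $i$ with $|x_i|=\|x\|$; $h_i$: the $i$-th component of a map $h$.

**Organization:** Appendices B and C contain the whole proof of Theorem 3.2. The examples in Appendix D are not used in it.

## B Fixed point problem

Throughout this section, $h:\mathbb R^p\to\mathbb R^p$ and $c>0$.

**Lemma B.1.** If $i$ is a largest coordinate of $x$, then $x_i[Ax]_i\le S_i(A)\|x\|^2$.

*Proof.* We have $x_i[Ax]_i=A_{ii}x_i^2+\sum_{j\ne i}A_{ij}x_ix_j$, where $x_i^2=\|x\|^2$ and $|x_ix_j|\le\|x\|^2$. ∎

**Lemma B.2.** Let $h$ be continuous and $B\ge0$. Suppose that every $x$ in a dense subset of $\mathbb R^p$ has a largest coordinate $i$ with
$$x_i\,h_i(x)\le B\|x\|-c\|x\|^2. \tag{4}$$
Then $h$ has a zero.

*Proof.* For each $i$, the set of $x$ satisfying $|x_i|=\|x\|$ and (4) is closed. The union of these $p$ sets is dense, so it is all of $\mathbb R^p$.

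Suppose $h$ has no zero, and take $r>B/c$. By Brouwer's theorem, the map $x\mapsto r\,h(x)/\|h(x)\|$ has a fixed point $x\in[-r,r]^p$. Then $\|x\|=r$, and $h(x)$ is a positive multiple of $x$. For every largest coordinate of $x$, the left side of (4) is therefore positive and the right side is negative, a contradiction. ∎

**Lemma B.3.** Let $h$ be locally Lipschitz. Suppose that, outside a null set $N$, it is differentiable and $S_i(\nabla h)\le-c$ for all $i$. Then $h$ has exactly one zero.

*Proof.* Fix $v\in\mathbb R^p$ and a largest coordinate $i$ of $v$. We claim that
$$v_i\big(h_i(x+v)-h_i(x)\big)\le -c\|v\|^2\qquad\text{for all }x. \tag{5}$$
Every translate $N-tv$ is null. So, by Fubini's theorem, almost every $x$ satisfies $x+tv\notin N$ for almost every $t\in[0,1]$. For such an $x$, Lemma B.1 shows that the Lipschitz function $g(t):=v_ih_i(x+tv)$ satisfies
$$g'(t)=v_i[\nabla h(x+tv)\,v]_i\le-c\|v\|^2$$
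almost everywhere on $[0,1]$. Integration gives (5) for these $x$, and continuity gives it for all $x$.

By (5), $h(x+v)\ne h(x)$ whenever $v\neq0$, so there is at most one zero. Taking $x=0$ in (5) gives (4) at every $v$, with $B=\|h(0)\|$. Hence a zero exists by Lemma B.2. ∎

## C Proof of Theorem 3.2

*Proof.* The vector $b_\theta$ is an average of the vectors $R(s,a)\phi(s,a)$, so
$$\|b_\theta\|\le B:=\max_{s,a}\|R(s,a)\phi(s,a)\|.$$
If (3) holds with $(\mathcal D,T_\theta)$, then Lemma B.1 shows that $F$ satisfies (4) on $\mathcal D$. By Lemma B.2, a solution then exists as soon as $F$ is continuous and $\mathcal D$ is dense.

*Continuous policies.* Here $\mathcal D=\mathbb R^p$. If $\theta_k\to\theta$, every limit point of $\mu_{\theta_k}$ in the compact probability simplex is stationary for $P\Pi_{\beta_\theta}$, and so equals $\mu_\theta$. Thus $\mu_\theta$ is continuous in $\theta$, and so is $F$. This proves item 1.

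*Lipschitz target policy.* With the behavior policy fixed, $b_\theta$ is constant and $T_\theta$ is Lipschitz in $\theta$, so $F$ is locally Lipschitz. By Rademacher's theorem, $N=\mathbb R^p\setminus\mathcal D_F$ is null. Hence $\mathcal D_F$ is dense, which proves item 2 in this case. Lemma B.3 with this $N$ proves item 3.

*Greedy target policy.* With the behavior policy fixed, $F$ is Lipschitz because $[\Pi_{\pi_\theta}\Phi\theta]_s=\max_a\phi(s,a)^\top\theta$. Let $N$ be the union of the finitely many hyperplanes
$$\{\theta:\ \phi(s,a)^\top\theta=\phi(s,a')^\top\theta\},\qquad \phi(s,a)\ne\phi(s,a').$$
Outside $N$, the maximizing feature vector of each state is unique and locally constant, so $T_\theta$ is locally constant. Every $\theta\notin N$ therefore lies in $\mathcal D_F$ and has $\nabla F(\theta)=T_\theta$. Lemma B.3 gives exactly one solution, which completes item 2. ∎

**Remark C.1.** The greedy case needs no measure theory. A segment starting outside $N$ meets each hyperplane at most once. The function $g$ in Lemma B.3 is then continuous and piecewise affine, with every slope at most $-c\|v\|^2$.

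## D MDP examples

**Example D.1 (SNRDD and a Lipschitz policy, with two solutions).** Take one state, two actions, the uniform behavior policy, and
$$\Phi=\begin{bmatrix}1\\0\end{bmatrix},\qquad R=\begin{bmatrix}2/7\\0\end{bmatrix},\qquad\gamma=\frac{20}{21},\qquad \pi_\theta(1\mid 1)=\frac{3^\theta}{1+3^\theta}.$$
The target policy is the softmax policy with inverse temperature $\ln3$, which is Lipschitz. Every entry of $P\Pi_\beta$ is $1/2$, so the chain is irreducible and aperiodic. Moreover,
$$T_\theta=\frac12\left(\frac{20}{21}\cdot\frac{3^\theta}{1+3^\theta}-1\right)\le-\frac1{42},\qquad F(\theta)=\frac17+T_\theta\,\theta .$$
All the hypotheses of Lim and Lee (2025, Theorem 3.2, item 2) hold. However, $T_1=-1/7$ and $T_2=-1/14$, so $F(1)=F(2)=0$. Since $p=1$, the absolute values in Definition 3.1 play no role here.

**Example D.2 (SNRDD without the joint spectral radius bound).** Let $\mathcal S=\{\pm1\}$, $\mathcal A=\{\pm1,\pm2\}$, $\phi(s,a)=a$ and $\gamma=9/10$. The next state is the sign of the action, and the behavior policy is uniform. The state-action pair is then uniformly distributed after two steps. For a deterministic target policy $\pi$, the matrix in (2) is the scalar
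$$T^\pi=\frac{3\gamma}{4}\big(\pi(1)-\pi(-1)\big)-\frac52 .$$
A greedy policy that breaks ties in the same way at both states has $\pi(1)=\pi(-1)$. Thus $T_\theta=-5/2$ for all $\theta$, and (3) holds.

The policy $\pi(s)=2s$, however, has $T^\pi=1/5$. The family $\{1+\alpha T^\pi\}_\pi$ of Lee and Lim (2026) therefore has joint spectral radius greater than one for every step-size $\alpha>0$.

**Example D.3 (Item 1 implies Brouwer's theorem).** Let $f$ be a continuous self-map of $[-1,1]^n$, extended to $\mathbb R^n$ by clipping its argument to the cube. Take $\mathcal S=\{1,\dots,n\}$, $\mathcal A=\{\pm1\}$, $\Phi=I$, $R(s,a)=a$ and the uniform behavior policy. Under either action, the state moves according to the positive invertible matrix $K=\frac12(I+\frac1n\mathbf 1\mathbf 1^\top)$. Define, as functions of $\theta$,
$$w_s=\frac{\theta(s,1)+\theta(s,-1)}2,\qquad x=(\gamma K)^{-1}w-w,\qquad \pi_\theta(a\mid s)=\frac{1+a f_s(x)}2 .$$
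This policy is continuous, and $S_i(T_\theta)=-(1-\gamma)/(2n)$ for all $i$ and $\theta$.

By item 1, some $\theta$ satisfies $\theta(s,a)=a+\gamma[KV]_s$, where $V=\Pi_{\pi_\theta}\theta$. Averaging over the actions uniformly gives $w=\gamma KV$. Averaging under $\pi_\theta$ gives $V=f(x)+w$. Hence $x=V-w=f(x)$, so $f$ has a fixed point in the cube.
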